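# The minimal index of a random singular pencil is a carry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular $n\times n$ complex pencils form $n$ irreducible families of equal dimension, one for each value $k=0,\dots,n-1$ of the right minimal index. We ask how often each family contains the singular pencil nearest to a Gaussian pencil, given that the distance is small. We prove that, as the distance tends to zero, $k$ is distributed as the carry produced by adding $n+1$ independent uniform digits in base $n$. This follows from a determinantal formula for the degree of every irreducible component of the set of $m\times n$ matrix polynomials of degree at most $d$ and normal rank at most $r$. In the square case, these degrees count the motions of $r$ non-colliding particles on a circle, and their generating polynomial has only real roots. Consequently, for every rank and degree, the likeliest generic eigenstructures are those that balance the left and the right minimal indices. For fixed nullity we also obtain a central limit theorem with an explicit variance.

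**Key words.** singular matrix pencil, matrix polynomial, minimal indices, generic eigenstructure, degree of a variety, Quot scheme, carries

**AMS subject classifications.** 15A22, 15A54, 15B52, 14N15, 05A15

## 1. Introduction

Let $A+\lambda B$ be an $n\times n$ complex pencil, and recall that it is singular when its determinant vanishes identically. The search for a singular pencil nearest to a given one goes back to Byers, He and Mehrmann [2]; see [21] for a recent survey. One difficulty is that the singular pencils do not form an irreducible variety. By work of Waterhouse [25] and of De Terán and Dopico [7], there are $n$ components, all of codimension $n+1$. A generic member of the component with label $k\in\{0,\dots,n-1\}$ has no eigenvalues, right minimal index $k$, and left minimal index $n-1-k$.

Dopico, Noferini and Nyman [11] showed that this component consists of the pencils admitting a generalized Schur form with a zero in diagonal position $k+1$. Their Riemannian algorithm therefore reveals the minimal index of the pencil it computes, and one of its variants solves a separate problem for each $k$. This suggests a question that seems not to have been asked: *which minimal index should one expect the nearest singular pencil to have?*

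The same question arises for matrix polynomials of degree at most $d$ and normal rank at most $r$. Dmytryshyn and Dopico [10] found that these have $rd+1$ generic eigenstructures, and the recent approximation method of [5] again formulates one subproblem for each. In the square case all of them have the same dimension, so counting parameters cannot rank them.

We answer the question for complex Gaussian inputs conditioned to be nearly singular. For pencils, the limiting law of the minimal index is that of
$$
\Big\lfloor \frac{y_1+\dots+y_{n+1}}{n}\Big\rfloor ,\qquad y_i \text{ independent and uniform on }\{0,\dots,n-1\}.
$$
This is the first step of the carries process of Holte [16], later studied by Diaconis and Fulman [9]. Its mean is $(n-1)/2$ and its standard deviation is about $\sqrt{n/12}$, so the components are very far from equally likely.

The link between probabilities of near-singularity and degrees of varieties is classical [6, 15]. Our main contribution is the computation of the degrees, for all $m,n,d,r$. To our knowledge, closed formulas were available only in boundary cases: the two extreme components are determinantal varieties, and the components for $r=1$ are projections of Segre varieties. Dimensions and parametrizations are given in [7, 8, 10].

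The closest enumerative work is by Chan and Ilten [3]. They proved that the scheme of lines on the determinantal hypersurface is reduced and has the expected dimension, and they computed its Plücker degree for $n\le 6$. With Bézout's theorem, their first result gives the sum $n^{n+1}$ of the degrees we need for pencils, but not the summands. Our proof uses the Quot scheme of the projective line, whose own degree was found by Ravi, Rosenthal and Wang [23], and the torus localization used on it by Marian and Oprea [20].

Section 2 states the problem. Section 3 proves the degree formula, and Section 4 converts degrees into probabilities. Section 5 identifies the resulting law and studies its shape. Section 6 gives examples, and Section 7 concludes.

## 2. The most likely eigenstructure problem

Fix integers $d\ge1$ and $1\le r<m\le n$; the case $m>n$ follows by transposition. Let $\mathcal P$ be the space of $m\times n$ complex matrix polynomials of degree at most $d$, with the Frobenius norm, and put $M=\dim\mathcal P=mn(d+1)$. Let $\mathcal P_r\subset\mathcal P$ be the set of those with normal rank at most $r$. An eigenvalue of $P$ is a point of $\mathbb C\cup\{\infty\}$ at which the rank is below the normal rank, where $P(\infty)$ is the coefficient of $\lambda^d$. For minimal indices we refer to [12].

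For $0\le a\le rd$, let $\mathcal G_a$ be the set of $P\in\mathcal P$ such that

- $P$ has normal rank $r$ and no eigenvalues;
- its $n-r$ right minimal indices sum to $a$ and differ pairwise by at most one;
- its $m-r$ left minimal indices sum to $rd-a$ and differ pairwise by at most one.

Let $\mathcal K_a$ be the closure of $\mathcal G_a$.

**Theorem 2.1** (De Terán and Dopico [7] for $d=1$; Dmytryshyn and Dopico [10]). *Every $\mathcal G_a$ is nonempty, no $\mathcal K_a$ contains another, and $\mathcal P_r=\mathcal K_0\cup\dots\cup\mathcal K_{rd}$.*

We call a random element $G$ of $\mathcal P\cong\mathbb C^M$ *Gaussian* if it has density $\pi^{-M}e^{-\|G\|^2}$.

**Problem 2.2.** *Let $m=n$ and let $G$ be Gaussian. For each $a$, find the limit as $\epsilon\to0$ of the probability that the point of $\mathcal P_r$ nearest to $G$ lies in $\mathcal G_a$, given that $\operatorname{dist}(G,\mathcal P_r)\le\epsilon$.*

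The degree of an algebraic cone of codimension $\kappa$ is the number of points in which it meets a generic affine subspace of dimension $\kappa$. We will solve Problem 2.2 in terms of
$$
D(q):=\sum_{a=0}^{rd}(\deg\mathcal K_a)\,q^a .
$$

## 3. The degrees of the generic eigenstructures

### 3.1. An incidence variety

Write $\mathcal O$ for the structure sheaf of $\mathbb P^1$. After homogenization, $P\in\mathcal P$ defines a map $P^T:\mathcal O(-d)^m\to\mathcal O^n$, whose image we denote by $\mathcal I_P$. Suppose that $P$ has left minimal indices $\eta_i$ and right minimal indices $\varepsilon_j$. In this language, the existence of minimal bases says that the kernel is $\bigoplus\mathcal O(-d-\eta_i)$, and that the cokernel is the direct sum of $\bigoplus\mathcal O(\varepsilon_j)$ and a torsion sheaf whose support is the set of eigenvalues.

For any $a\ge0$, let $Q_a$ be the Quot scheme of subsheaves $\mathcal R\subset\mathcal O^n$ of rank $r$ and degree $-a$. It is a smooth irreducible projective variety of dimension $r(n-r)+na$, with tangent space $\operatorname{Hom}(\mathcal R,\mathcal O^n/\mathcal R)$ at $\mathcal R$ [24]. Every such $\mathcal R$ is a direct sum of line bundles of nonpositive degree.

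The group $H^1((\mathcal O^n/\mathcal R)(d))$ is a quotient of $H^1(\mathcal O(d))^n=0$. Hence the spaces $\operatorname{Hom}(\mathcal O(-d)^m,\mathcal O^n/\mathcal R)$ form a vector bundle $\mathcal E_a$ on $Q_a$, of rank $m((n-r)(d+1)+a)$. Put
$$
\kappa_a:=\operatorname{rank}\mathcal E_a-\dim Q_a=(n-r)\big(m(d+1)-r\big)-a(n-m).
$$
Since $m\le n$, this number is nonincreasing in $a$.

Composing $P^T$ with the quotient map gives a section of $\mathcal E_a\boxtimes\mathcal O_{\mathbb P(\mathcal P)}(1)$ on $Q_a\times\mathbb P(\mathcal P)$. Its zero scheme is
$$
Z_a=\{(\mathcal R,[P]):\ \mathcal I_P\subseteq\mathcal R\}.
$$
Let $Z_a^\circ\subseteq Z_a$ be the open subscheme on which $P$ has normal rank exactly $r$, and let $\mathrm{pr}$ be the projection to $\mathbb P(\mathcal P)$. The scheme $Z_a$ may have components of excess dimension. The second part of the next lemma will show that they contribute nothing.

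**Lemma 3.1.**

1. *If $a>rd$, then $Z_a^\circ$ is empty. If $a\le rd$, then $Z_a^\circ$ is smooth and irreducible of dimension $M-1-\kappa_a$, and $\mathrm{pr}:Z_a^\circ\to\mathbb P(\mathcal K_a)$ is birational. In particular, $\mathcal K_a$ is an irreducible cone of codimension $\kappa_a$, and $\mathcal G_a$ contains a dense Zariski open subset of it.*
2. *For every $a\ge0$, the set $\mathrm{pr}(Z_a\setminus Z_a^\circ)$ has codimension greater than $\kappa_a$.*

*Proof.* Let $Q_a^\circ\subseteq Q_a$ be the open set on which $H^1(\mathcal R(d))=0$. There the map from $\mathcal P$ to the fibre of $\mathcal E_a$ is onto. So the part $B_a$ of $Z_a$ lying over $Q_a^\circ$, if nonempty, is a projective bundle. It is smooth and irreducible of dimension $M-1-\kappa_a$.

If $(\mathcal R,[P])\in Z_a^\circ$, then $\mathcal O(-d)^m$ maps nontrivially to every summand of $\mathcal R$. Thus every summand has degree at least $-d$. It follows that $a\le rd$ and that $Z_a^\circ$ is an open subset of $B_a$.

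Let $a\le rd$. For $P\in\mathcal G_a$, the sheaf $\mathcal I_P$ has rank $r$ and degree $-a$. Hence the only point of $Z_a$ above $[P]$ is $(\mathcal I_P,[P])$.

The points obtained in this way form an open subset of $Z_a^\circ$. Indeed, having no eigenvalues is an open condition there. Where it holds, $\mathcal I_P$ is saturated and so equals $\mathcal R$, and the kernel and cokernel of $P^T$ are families of vector bundles with the degrees required by $\mathcal G_a$. In such a family, it is an open condition that the degrees of the summands differ by at most one.

This open subset is nonempty by Theorem 2.1, and $\mathrm{pr}$ maps it bijectively onto $\mathbb P(\mathcal G_a)$. Therefore $\mathcal G_a$ is constructible, its Euclidean and Zariski closures agree, and item 1 follows.

For item 2, let $(\mathcal R,[P])\in Z_a\setminus Z_a^\circ$. Split $\mathcal R$ into line bundles, and let $\mathcal R'$ be the sum of those of degree at least $-d$. There are no nonzero maps from $\mathcal O(-d)$ to the other summands, so $\mathcal I_P\subseteq\mathcal R'$. The number $b=-\deg\mathcal R'$ satisfies $b\le\min(a,rd)$.

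Adjoining generic constant vectors to $\mathcal R'$ gives a subsheaf $\widetilde{\mathcal R}\cong\mathcal R'\oplus\mathcal O^{\,r-\operatorname{rank}\mathcal R'}$ of $\mathcal O^n$. Then $(\widetilde{\mathcal R},[P])\in B_b$. Since $Z_b^\circ$ is dense in $B_b$, we have $P\in\mathcal K_b$. But $P$ has normal rank less than $r$, and this condition defines a proper closed subset of $\mathcal K_b$. That subset has codimension greater than $\kappa_b\ge\kappa_a$ in $\mathcal P$. ∎

**Proposition 3.2.** *If $c$ denotes the total Chern class, then $D(q)=\sum_{a\ge0}q^a\int_{Q_a}c(\mathcal E_a)$.*

*Proof.* If $\kappa_a<0$, then $a>rd$ by Lemma 3.1, and the integral vanishes because $\operatorname{rank}\mathcal E_a<\dim Q_a$.

Suppose that $\kappa_a\ge0$, and let $H$ be the hyperplane class of $\mathbb P(\mathcal P)$. Then $H^{\kappa_a}\ne0$, because $\kappa_a\le\kappa_0<M$. Expanding in powers of $H$ gives
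$$
\mathrm{pr}_*\,c_{\rm top}\big(\mathcal E_a\boxtimes\mathcal O_{\mathbb P(\mathcal P)}(1)\big)=\Big(\int_{Q_a}c(\mathcal E_a)\Big)H^{\kappa_a}.
$$
The top Chern class is represented by a cycle class on the zero scheme of a section, and this class restricts to the fundamental class wherever the zero scheme is smooth of the expected dimension [13, §14.1]. In our case it is therefore $[\overline{Z_a^\circ}]$ plus a cycle of dimension $M-1-\kappa_a$ supported on $Z_a\setminus Z_a^\circ$.

By Lemma 3.1, the second cycle pushes forward to zero. The first pushes forward to $(\deg\mathcal K_a)H^{\kappa_a}$ if $a\le rd$, and it is zero otherwise. ∎

### 3.2. A determinantal formula

Binomial coefficients $\binom Nj$ are zero unless $0\le j\le N$.

**Theorem 3.3.** *Let $1\le r<m\le n$ and $d\ge1$. Put $N_b=md+m+n-2r+b(n-m)$ and $u=(-1)^{r-1}q$. Then*
$$
D(q)=\det\left[\ \sum_{b\ge0}\binom{N_b}{\,n(b+1)-r+i-j\,}u^b\ \right]_{i,j=1}^{r}. \tag{3.1}
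$$

*Proof.* We evaluate the integrals of Proposition 3.2 by the Atiyah–Bott formula [1]. It states that an equivariant integral is the sum, over the fixed components, of the integrals of the restricted class divided by the Euler class of the normal bundle.

*Step 1: fixed loci.* Let the diagonal torus act on $\mathbb C^n=e_1\oplus\dots\oplus e_n$, and denote the equivariant first Chern class of the line $e_j$ by $-t_j$. A fixed point of $Q_a$ is a direct sum of rank one subsheaves of $r$ coordinate summands. The fixed components are thus products $F=\mathbb P^{a_1}\times\dots\times\mathbb P^{a_r}$, indexed by $j_1<\dots<j_r$ and by $a_1+\dots+a_r=a$.

On $F$ the universal subsheaf is $\bigoplus_i\ell_i\boxtimes\mathcal O(-a_i)$, where $\ell_i=\mathcal O_{\mathbb P^{a_i}}(-1)\otimes e_{j_i}$. Put $x_i=-c_1(\ell_i)$, so that $x_i-t_{j_i}$ is the hyperplane class of $\mathbb P^{a_i}$. Taking Euler characteristics along $\mathbb P^1$, we obtain in equivariant $K$-theory
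$$
\begin{aligned}
TQ_a|_F&=\sum_{i,j}(a_i+1)\,\ell_i^{-1}e_j-\sum_{i,l}(a_i-a_l+1)\,\ell_i^{-1}\ell_l,\\
\mathcal E_a|_F&=m(d+1)\sum_je_j-m\sum_i(d+1-a_i)\,\ell_i .
\end{aligned}
$$
The terms with $j=j_i$ and those with $l=i$ make up the tangent bundle of $F$. The remaining terms make up its normal bundle.

Put $\phi(x)=\prod_j(x-t_j)$ and $\Delta(x)=\prod_{i\ne l}(x_i-x_l)$. Pairing $(i,l)$ with $(l,i)$ shows that
$$
\prod_{i\ne l}(x_i-x_l)^{a_i-a_l+1}=(-1)^{(r-1)a}\Delta(x).
$$
Integration over $\mathbb P^{a_i}$ extracts the coefficient of $(x_i-t_{j_i})^{a_i}$. Hence $F$ contributes
$$
(-1)^{(r-1)a}\phi(1)^{m(d+1)}\operatorname*{Res}_{x_1=t_{j_1}}\cdots\operatorname*{Res}_{x_r=t_{j_r}}\frac{\Delta(x)}{\prod_i\phi(x_i)^{a_i+1}(1-x_i)^{m(d+1-a_i)}}
$$
to the equivariant integral $J_a(t)$ of $c(\mathcal E_a)$. Recall that $J_a$ is a polynomial in $t$ and that $J_a(0)=\int_{Q_a}c(\mathcal E_a)$.

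*Step 2: summation.* Take the $t_j$ to be distinct complex numbers of modulus less than $1/4$, and surround them by small disjoint circles $\gamma_j$. For small $u$, the geometric series
$$
w(x):=\sum_{b\ge0}\frac{u^b}{\phi(x)^{b+1}(1-x)^{m(d+1-b)}}=\frac{(1-x)^{-m(d+1)}}{\phi(x)-u(1-x)^m}
$$
converges uniformly on these circles. Therefore
$$
\sum_aJ_a(t)q^a=\phi(1)^{m(d+1)}\sum_{j_1<\dots<j_r}\oint_{\gamma_{j_1}}\!\!\cdots\oint_{\gamma_{j_r}}\Delta(x)\prod_i\frac{w(x_i)\,dx_i}{2\pi\mathrm i}.
$$
By Rouché's theorem, $w$ has exactly one pole inside each $\gamma_j$, and this pole is simple. An integral with two variables on the same circle is thus zero, because $\Delta$ vanishes when two variables coincide.

Since $\Delta$ is symmetric, we may integrate every variable over $\gamma_1+\dots+\gamma_n$ and divide by $r!$. Each coefficient of the series $w$ has poles only at the $t_j$ and at $1$. So, coefficient by coefficient, we may replace the contour by $|x|=1/2$ and then let $t\to0$. By Proposition 3.2,
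$$
D(q)=\frac1{r!}\sum_{a_1,\dots,a_r\ge0}u^{a_1+\dots+a_r}\operatorname*{Res}_{x=0}\frac{\Delta(x)\,dx_1\cdots dx_r}{\prod_ix_i^{n(a_i+1)}(1-x_i)^{m(d+1-a_i)}}.
$$

*Step 3: the determinant.* Substitute $x_i=z_i/(1+z_i)$. Then
$$
1-x_i=\frac1{1+z_i},\qquad dx_i=\frac{dz_i}{(1+z_i)^2},\qquad \Delta(x)=\frac{\Delta(z)}{\prod_i(1+z_i)^{2r-2}}.
$$
The total exponent of $1+z_i$ becomes $n(a_i+1)+m(d+1-a_i)-2r=N_{a_i}$. Thus $r!\,D(q)$ is obtained by applying to $\Delta(z)$, in each variable, the linear functional
$$
\Lambda(f)=\sum_{b\ge0}u^b\operatorname*{Res}_{z=0}\frac{(1+z)^{N_b}f(z)}{z^{n(b+1)}}.
$$
Now $\Delta(z)=\det[z_l^{\,r-i}]_{i,l}\,\det[z_l^{\,j-1}]_{j,l}$. Expanding both determinants (Andréief's identity) gives $D(q)=\det[\Lambda(z^{r-i+j-1})]_{i,j}$, which is (3.1). ∎

## 4. From degrees to probabilities

The next lemma is a Gaussian form of the classical tube estimates [6, 15]. We include a proof because we need to track the component that contains the nearest point.

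**Lemma 4.1.** *Let $X\subset\mathbb C^M$ be an algebraic cone whose irreducible components $X_a$ all have codimension $\kappa$, with $0<\kappa<M$. Let $Y\subset X$ be an algebraic subset of smaller dimension, and let $G$ be Gaussian. Almost surely, $G$ has a unique nearest point $S(G)$ in $X$, and $S(G)\notin Y$. Moreover, for all $\epsilon>0$,*
$$
\Pr\big(\|G-S(G)\|\le\epsilon,\ S(G)\in X_a\big)\le(\deg X_a)\frac{\epsilon^{2\kappa}}{\kappa!},\tag{4.1}
$$
*and the ratio of the two sides tends to $1$ as $\epsilon\to0$.*

*Proof.* The distance to $X$ is a Lipschitz function, hence differentiable almost everywhere. At a point of differentiability the nearest point is unique.

Enlarge $Y$ so that it contains the singular locus of $X$. If $S$ is nearest to $G$, then $\operatorname{Re}\langle G-S,v\rangle\le0$ for all $v$ in the tangent cone of $X$ at $S$. This is a complex cone of dimension $M-\kappa$ [4]. So $G-S$ is orthogonal to it, and lies in a subspace of complex dimension at most $\kappa$ that depends only on $S$. The semialgebraic set of pairs $(S,G)$ with $S\in Y$ nearest to $G$ therefore has real dimension at most $2\dim Y+2\kappa<2M$. Its projection to the second factor has measure zero.

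Consider the map $(S,E)\mapsto S+E$ on the normal bundle of $X_a\setminus Y$. Its Jacobian is $|\det(I-A_E)|$, where $A_E$ is the shape operator. On a complex submanifold $A_E$ anticommutes with multiplication by $\mathrm i$, so its eigenvalues come in pairs $\pm\mu_j$. If $S$ is nearest to $S+E$, the second order condition gives $I-A_E\succeq0$. The Jacobian is then $\prod_j(1-\mu_j^2)\le1$.

Since $X$ is a cone, $E\perp S$. By the area formula, the probability in (4.1) equals
$$
\pi^{-M}\int_{X_a\setminus Y}e^{-\|S\|^2}\int_{\substack{E\perp T_SX\\ \|E\|\le\epsilon}}\mathbf 1_{\{S\text{ is nearest to }S+E\}}\det(I-A_E)\,e^{-\|E\|^2}\,dE\,dS .
$$
The inner integral is at most the volume $\pi^\kappa\epsilon^{2\kappa}/\kappa!$ of the ball. For fixed $S$ it is asymptotic to this volume, because the integrand tends to $1$ as $E\to0$.

Finally, the volume of $X_a$ inside a ball centred at the origin is $\deg X_a$ times that of a linear subspace of the same dimension [4]. Hence $\int_{X_a}e^{-\|S\|^2}dS=\pi^{M-\kappa}\deg X_a$. This proves (4.1), and dominated convergence gives the last claim. ∎

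**Theorem 4.2.** *Let $m=n$ and let $G$ be Gaussian. Almost surely, the point of $\mathcal P_r$ nearest to $G$ is unique and lies in one of the sets $\mathcal G_a$. The limit in Problem 2.2 exists and equals*
$$
p_a:=\frac{\deg\mathcal K_a}{D(1)},
$$
*where $D$ is given by (3.1).*

*Proof.* For $m=n$ all the $\kappa_a$ are equal. By Theorem 2.1 and Lemma 3.1, Lemma 4.1 applies with $X=\mathcal P_r$, with $X_a=\mathcal K_a$, and with $Y$ the Zariski closure of $\mathcal P_r\setminus\bigcup_a\mathcal G_a$. Divide the asymptotic form of (4.1) by its sum over $a$. ∎

**Remark 4.3.** The law $(p_a)$ also arises without a limit. It describes a point drawn from the Gaussian density restricted to $\mathcal P_r$. It also describes a uniform choice among the finitely many members of $\mathcal P_r$ in a generic affine family with $\kappa_0$ parameters.

## 5. The distribution of the minimal indices

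Throughout this section $m=n$. We write
$$
\nu=n-r,\qquad N=nd+2\nu,
$$
so that $N_b=N$ for all $b$. Let $\alpha$ be a random variable with $\Pr(\alpha=a)=p_a$. By Theorem 4.2, it has the limiting law of the sum of the right minimal indices.

### 5.1. Particles on a circle

Place $r$ particles on distinct sites of a circle with sites $0,\dots,n-1$. In a *step*, each particle either stays or advances by one site. The moves are simultaneous, and the particles must again occupy distinct sites afterwards. A move from $n-1$ to $0$ is a *lap*. A *history* is a sequence of $N$ steps leading from the configuration $\{0,\dots,r-1\}$ to the configuration $\{\nu,\dots,n-1\}$.

**Proposition 5.1.** *The degree of $\mathcal K_a$ is the number of histories with exactly $a$ laps.*

*Proof.* We use the standard device for non-intersecting paths on a cylinder; compare [14]. Let $T$ be multiplication by $1+z$ on $\mathbb C[z]/(z^n-u)$, with basis $1,z,\dots,z^{n-1}$. The $(i,j)$ entry in (3.1) is the coefficient of $z^{\nu+i-1}$ in $T^Nz^{j-1}$. Hence $D(q)$ is the coefficient of $z^\nu\wedge\dots\wedge z^{n-1}$ in
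$$
\big(\textstyle\bigwedge^rT\big)^N(1\wedge z\wedge\dots\wedge z^{r-1}).
$$
Identify configurations with wedge products of increasing powers of $z$. Then $\bigwedge^rT$ sums over all ways of advancing a subset of the particles, and the terms with a collision vanish. A lap produces the factor $z^n=u$, and restoring the increasing order produces the sign $(-1)^{r-1}$. So a step has weight $q$ if it contains a lap, and weight $1$ otherwise. ∎

### 5.2. Nullity one and carries

For $r=n-1$, the set $\mathcal P_r$ consists of all singular matrix polynomials, and $\alpha$ is the unique right minimal index.

**Theorem 5.2.** *Let $r=n-1$, and let $y_1,\dots,y_{nd+1}$ be independent and uniform on $\{0,\dots,n-1\}$. Then $D(1)=n^{nd+1}$, and $\alpha$ has the same law as*
$$
\Big\lfloor\frac{y_1+\dots+y_{nd+1}}n\Big\rfloor .
$$
*Explicitly,*
$$
\deg\mathcal K_k=\sum_{j=0}^k(-1)^j\binom{nd+2}{j}\binom{n(k+d+1-j)}{nd+1},\tag{5.1}
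$$
*and*
$$
\mathbb E\,\alpha=\frac{(n-1)d}2,\qquad\operatorname{Var}\alpha=\frac{nd+2}{12}\Big(1-\frac1{n^2}\Big).
$$

*Proof.* Here $N=nd+2$, and exactly one site is empty. A particle can advance only if the next site is empty or is being vacated. The particles that move in a step are therefore the $y$ particles immediately behind the empty site, for some $y\in\{0,\dots,n-1\}$. So sequences of $N$ steps correspond to digit strings $(y_1,\dots,y_N)$.

Over such a sequence, the sum of the occupied sites increases by $\sum_ly_l$ minus $n$ times the number of laps. This increase lies in $\{0,\dots,n-1\}$, and it equals $n-1$ exactly for the required final configuration. Hence the histories with $k$ laps correspond to the digit strings with
$$
y_1+\dots+y_N=nk+n-1.\tag{5.2}
$$
Given $y_1,\dots,y_{N-1}$, a suitable digit $y_N$ exists if and only if $\lfloor(y_1+\dots+y_{N-1})/n\rfloor=k$, and it is then unique. With Proposition 5.1, this proves the first two claims. Counting the solutions of (5.2) by inclusion–exclusion on the conditions $y_l\ge n$ gives (5.1).

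If $y_1,\dots,y_{N-1}$ are independent and uniform, and $y_N\equiv-1-\sum_{l<N}y_l \pmod n$, then all $N$ digits are uniform and pairwise independent. By (5.2), $n\alpha+n-1$ has mean $N(n-1)/2$ and variance $N(n^2-1)/12$. ∎

### 5.3. Real roots and the most likely eigenstructure

We return to arbitrary rank. Real-rootedness of the following kind is familiar from the dimer model [18]; we give a direct proof by total positivity.

**Theorem 5.3.** *For all $1\le r<n$ and $d\ge1$, the roots of $D$ are real and negative.*

*Proof.* Consider the planar directed graph with vertices $(l,s)$, where $0\le l\le N$ and $0\le s\le n$. For $1\le l\le N$ and $s<n$, it has edges from $(l-1,s)$ to $(l,s)$ and to $(l,s+1)$. Take as sources, in this order,
$$
(N,0),\dots,(1,0),\quad(0,0),\dots,(0,r-1),
$$
and as sinks, in this order,
$$
(N,\nu),\dots,(N,n-1),\quad(N,n),\dots,(1,n).
$$
Going around the boundary of the rectangle, one meets the sources in order and then the sinks in reverse order. Let $W$ be the matrix counting paths from sources to sinks. By Lindström's lemma [19], every minor of $W$ counts the families of vertex-disjoint paths between the corresponding sources and sinks.

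For $J,J'\subseteq\{1,\dots,N\}$ of equal size, let $W(J,J')$ be the minor that uses

- the last $r$ sources and the sources $(l,0)$ with $l\in J$;
- the first $r$ sinks and the sinks $(l,n)$ with $l\in J'$.

Cutting the trajectories at their laps shows that $W(J,J)$ counts the histories whose laps occur exactly at the steps in $J$. Thus $D(q)=\sum_Jq^{|J|}W(J,J)$, and $W_0:=W(\emptyset,\emptyset)=\deg\mathcal K_0>0$.

Define an $N\times N$ matrix by $K_{ll'}=W(\{l\},\{l'\})/W_0$. It is $(-1)^r$ times the Schur complement of the lower left $r\times r$ block of $W$, with both rows and columns reversed. Sylvester's identity gives $\det K_{J,J'}=W(J,J')/W_0\ge0$. Consequently
$$
D(q)=W_0\det(I+qK).
$$
A matrix all of whose minors are nonnegative has only real nonnegative eigenvalues [22, Chapter 5], and the claim follows. ∎

**Corollary 5.4.** *The variable $\alpha$ is distributed as a sum of $rd$ independent Bernoulli variables. Moreover, $p_a=p_{rd-a}$,*
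$$
p_0<p_1<\dots<p_{\lfloor rd/2\rfloor},
$$
*and $\Pr(|\alpha-rd/2|\ge t)\le2e^{-2t^2/(rd)}$ for all $t>0$.*

*Proof.* By Theorem 5.3, $D(q)/D(1)=\prod_{i=1}^{rd}(1-\beta_i+\beta_iq)$ with $0<\beta_i<1$. Transposition maps $\mathcal K_a$ onto $\mathcal K_{rd-a}$, which gives the symmetry. By Newton's inequalities, the ratios $p_{a+1}/p_a$ are strictly decreasing. By symmetry, the ratios at $a$ and at $rd-1-a$ are reciprocal, so the ratio exceeds $1$ when $2a<rd-1$. The tail bound is Hoeffding's inequality [17]. ∎

### 5.4. Large size and fixed nullity

**Theorem 5.5.** *Fix $d$ and $\nu$, and let $n\to\infty$. Then $(\alpha-rd/2)/\sqrt{nd}$ converges, in distribution and with all moments, to a centred normal variable with variance*
$$
\sigma_\nu^2=\frac2{\pi^2}\sum_{j\ge0}\frac1{(\nu+1+2j)^2}.
$$
*For example, $\sigma_1^2=\frac1{12}$ and $\sigma_2^2=\frac14-\frac2{\pi^2}$.*

*Proof.* Let $q=e^s$ with $s\in[-1,1]$. The roots of $z^n=u$ are $\zeta_l=-e^{(s+\mathrm i\pi l)/n}$, where $l$ runs over the $n$ integers in $(-n,n]$ that are congruent to $\nu+1$ modulo $2$. The $(i,j)$ entry in (3.1) equals $\frac1n\sum_l(1+\zeta_l)^N\zeta_l^{\,j-i-\nu}$. By the Cauchy–Binet formula,
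$$
D(e^s)=\sum_{|I|=r}w_I\prod_{l\in I}(1+\zeta_l)^N\zeta_l^{-\nu},\qquad w_I=n^{-r}\prod_{\substack{l,l'\in I\\ l<l'}}\big|e^{\mathrm i\pi l/n}-e^{\mathrm i\pi l'/n}\big|^2 .
$$
The $w_I$ are the squared moduli of the maximal minors of $r$ consecutive rows of a unitary Fourier matrix, so they sum to $1$. Complementary minors of a unitary matrix have equal moduli. Thus $w_I$ is also $n^{-\nu}$ times the analogous product over the complement of $I$, and in particular $w_I\ge n^{-\nu^2}$.

We have $|1+\zeta_l|^2=4e^{s/n}g_l(s)$, where
$$
g_l(s)=\sinh^2\frac s{2n}+\sin^2\frac{\pi l}{2n}.
$$
This increases with $|l|$, so the product of largest modulus comes from $I_0=\{l:|l|>\nu\}$. For any other $I$, the product of the $g_l$ is at most $g_{\nu-1}/g_{\nu+1}$ times that for $I_0$. Uniformly in $s$, this ratio tends to
$$
\frac{s^2+\pi^2(\nu-1)^2}{s^2+\pi^2(\nu+1)^2}.
$$
So for large $n$ it is at most some $\theta<1$ depending only on $\nu$. Taking moduli and using $N/2-\nu=nd/2$, we obtain
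$$
D(e^s)=\big(1+O(n^{\nu^2}\theta^{N/2})\big)\,w_{I_0}\,2^{rN}e^{srd/2}\prod_{l\in I_0}g_l(s)^{N/2}.
$$
Dividing by the value at $s=0$ gives
$$
\log\mathbb E\,e^{s(\alpha-rd/2)}=o(1)+\sum_{l\in I_0}\frac N2\log\Big(1+\frac{\sinh^2(s/2n)}{\sin^2(\pi l/2n)}\Big).
$$
Set $s=\tau/\sqrt{nd}$ with $\tau$ real and fixed. The term of index $l$ tends to $\tau^2/(2\pi^2l^2)$. It is $O(l^{-2})$ uniformly in $n$, because $|\sin(\pi l/2n)|\ge|l|/n$. By dominated convergence, the sum tends to $\sigma_\nu^2\tau^2/2$. The moment generating functions therefore converge for every real $\tau$, which proves the theorem. ∎

## 6. Examples

**Example 6.1.** For singular $n\times n$ pencils, (5.1) gives the following values.

| $n$ | $\deg\mathcal K_0,\dots,\deg\mathcal K_{n-1}$ | sum |
|---|---|---|
| 2 | 4, 4 | $2^3$ |
| 3 | 15, 51, 15 | $3^4$ |
| 4 | 56, 456, 456, 56 | $4^5$ |
| 5 | 210, 3535, 8135, 3535, 210 | $5^6$ |
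| 6 | 792, 25488, 113688, 113688, 25488, 792 | $6^7$ |

The indices $0$ and $n-1$ correspond to a constant right or left null vector, and for them the nearness problem reduces to a singular value decomposition. Their combined probability is $2\binom{2n}{n+1}/n^{n+1}$, which is about $3.4\times10^{-6}$ for $n=10$. For $n=100$, the standard deviation of the index is less than $3$.

**Example 6.2.** For pencils of normal rank at most $2$, formula (3.1) gives

| $m\times n$ | $D(q)$ |
|---|---|
| $3\times3$ | $15+51q+15q^2$ |
| $3\times4$ | $105+216q+28q^2$ |
| $4\times4$ | $336+1632q+336q^2$ |

These values can be checked independently. The outer coefficients are the classical degrees of the varieties of $2m\times n$ and $m\times2n$ matrices of rank at most $2$. For the middle coefficient, a pencil in $\mathcal G_1$ maps a unique hyperplane of $\mathbb C^n$ into a unique line of $\mathbb C^m$. A Chern class computation on $\mathbb P^{n-1}\times\mathbb P^{m-1}$ then identifies $\deg\mathcal K_1$ with the coefficient of $x^{n-1}y^{m-1}$ in
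$$
\frac{(1-x-y)^2}{(1-x)^{2m}(1-y)^{2n}},
$$
which is $51$, $216$ and $1632$ in the three cases.

## 7. Conclusion

We have computed the degree of every generic eigenstructure of matrix polynomials with bounded rank and degree. In the square case, this gives the exact limiting law of the minimal indices of the nearest rank-deficient polynomial. For pencils the law is that of a carry. In this model, of the $n$ subproblems considered in [11], the $O(\sqrt{n\log(2/\delta)})$ central ones contain the global minimizer with limiting probability at least $1-\delta$.

Theorem 4.2 concerns complex inputs and the limit $\epsilon\to0$ at fixed size. We do not determine the law of the minimal index for an unconditioned Gaussian pencil. The real case also remains open, since there the volume of a component is not determined by its degree.
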